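# Sparse Covariance Factors with Optimal Log Score: One Logarithm per Nonzero

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse covariance factor expresses each value of a Gaussian field through a few independent normal variables, which makes the forecast step of a filter cheap. Such factors are compared by their log score at a given number of nonzeros per row. We determine the best score that any factor can attain for Matérn priors and posteriors on a grid of $n$ locations in $d$ dimensions. For smoothness $\nu<1$ and an average of $m\ge2$ nonzeros per row, the smallest expected loss per location is $(\nu/d)\log^{(m)}n+O(1)$, uniformly in $m$ and $n$, where $\log^{(m)}$ is the $m$-fold iterated logarithm. Any fixed loss per location can be reached with $\log^*n+O(1)$ nonzeros per row and no fewer, and the order $\log^*n$ is optimal for every smoothness. The lower bounds allow any sparsity pattern and any number of columns. The upper bounds are attained by a hierarchical Vecchia approximation whose regions shrink logarithmically from level to level. If the reverse Kullback–Leibler divergence per location must also be bounded, order $\log\log n$ nonzeros per row are necessary. Bounded total loss or spectral equivalence requires at least order $\log n$.

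## 1 Introduction

Inference for large Gaussian fields often relies on sparse matrix factors. Vecchia approximations (Vecchia, 1988; Schäfer et al., 2021a) give sparse factors of the precision matrix, but a Kalman filter propagates the covariance matrix. Nag and Katzfuss (2026) call these two structures conditional and generative sparsity, and they give an algorithm that converts the first into the second. They compare methods by plotting the loss in log score against the average number of nonzeros per row of the covariance factor.

Several constructions of sparse covariance factors are known. Wavelet expansions and multilevel preconditioners (Meyer, 1992; Bramble et al., 1990) achieve spectral equivalence with $O(\log n)$ nonzeros per row. For elliptic Green's functions, Schäfer et al. (2021b) achieve Frobenius error $\epsilon$ with $O(\log n\,\log^d(n/\epsilon))$ nonzeros per row. The hierarchical Vecchia (HV) approximation of Jurek and Katzfuss (2022), with its usual binary partition, has order $\log n$ levels. The pattern of Nag and Katzfuss (2026) has $O(\rho^d\log n)$ entries per row for a radius parameter $\rho$. Each of these constructions spends nonzeros on every dyadic scale.

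Much less is known about limits. Stein (2014) studies the Kullback–Leibler (KL) divergence of low-rank approximations. In complexity theory, there are lower bounds for storing and sampling prefix sums of bits (Pătraşcu and Viola, 2010; Viola, 2021) and for factorizing the prefix-sum matrix (Lin et al., 2026). These results concern a restricted class of approximations or other error measures.

We ask how good the log score can be at a given number of nonzeros per row, over all covariance factors. To our knowledge, this question has not been posed before. For rough Matérn fields, including the exponential covariance, the optimal loss per location is of order $\log\log n$ with two nonzeros per row, $\log\log\log n$ with three, and so on. We find it up to an additive constant. Thus no fixed number of nonzeros keeps the loss per location bounded, even for a Markov process with a bidiagonal precision factor. However, order $\log^*n$ nonzeros suffice, far fewer than in the constructions above. We also show that their factor $\log n$ is unavoidable under stricter criteria.

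Some of our arguments have precedents elsewhere. Recursion on blocks of logarithmic size is familiar from range queries (Alon and Schieber, 1987). Removing a few inputs to decouple many outputs is the idea behind the separator of Viola (2021). Counting nonzeros in disjoint ranges of column sizes is used in circuit lower bounds (Pudlák, 1994).

Section 2 states the results, Section 3 applies them to a Markov process and to filtering, and Section 4 lists open questions. All proofs are in the Supplementary Material after the references.

## 2 Methodology

### 2.1 Model and Overview

Let $\Lambda=\{0,\dots,N-1\}^d$ with $N\ge2$ and $n=N^d$. Let $\mathbf x\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ be a Matérn field at the locations $i/N$, $i\in\Lambda$, with fixed variance, range and smoothness $\nu>0$. The data are conditionally independent, $y_i\mid\mathbf x\sim\mathcal N(x_i,D_{ii})$, where $\mathbf D$ is diagonal and $D_{ii}\in[\tau^2,\infty]$ for a fixed $\tau>0$. The posterior covariance is
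$$\mathbf P=(\boldsymbol\Sigma^{-1}+\mathbf D^{-1})^{-1}.$$
Any set of locations may be unobserved, so the prior $\mathbf P=\boldsymbol\Sigma$ is a special case.

Positive constants $c,C$ may change from line to line. They depend only on $d$, $\tau$ and the Matérn parameters, and on $\delta$ or $\kappa$ when these appear as subscripts. We set
$$\beta=2\nu/d,\quad \alpha=1+\beta,\quad \gamma=\beta/\alpha,\quad q=\lfloor\nu\rfloor+1,\quad p=\tbinom{q-1+d}{d}.$$
For $x\ge1$, let $\log^{(0)}x=x$ and $\log^{(k)}x=\max\{1,\log(\log^{(k-1)}x)\}$. Let $\log^*x$ be the smallest $k$ with $\log^{(k)}x=1$.

**Loss and sparsity.** A *covariance factor* is any real matrix $\mathbf B$ with $n$ rows and rank $n$. It need not be square or triangular. Its loss per location is the normalized forward KL divergence
$$\operatorname{loss}(\mathbf B)=\tfrac1n\operatorname{KL}\big(\mathcal N(\mathbf 0,\mathbf P)\,\|\,\mathcal N(\mathbf 0,\mathbf B\mathbf B^\top)\big).$$
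With $\operatorname{nnz}$ denoting the number of nonzero entries, define
$$\Delta_m=\inf\{\operatorname{loss}(\mathbf B):\operatorname{nnz}(\mathbf B)\le mn\},\qquad m^*(\delta)=\min\{\operatorname{nnz}(\mathbf B)/n:\operatorname{loss}(\mathbf B)\le\delta\}.$$
The difference in log score (dLS) is the exact minus the approximate log posterior density at the true field. Given the data, its expectation for a Gaussian approximation is $n\operatorname{loss}(\mathbf B)$ plus a nonnegative term for the error in the mean. Hence $n\Delta_m$ bounds the expected dLS from below, even if $\mathbf B$ depends on the data.

**Theorem 1 (One logarithm per nonzero).** *For all $N\ge2$ and all integers $m\ge2$,*

*(a) $\Delta_m\ge\frac\nu d\log^{(m)}n-C$;*

*(b) $\Delta_{p(m-1)+1}\le\frac\nu d\log^{(m)}n+C$.*

*In particular, if $\nu<1$, then $p=1$ and $\big|\Delta_m-\frac\nu d\log^{(m)}n\big|\le C$.*

The constant does not depend on $m$, so $m$ may grow with $n$. A bounded number of further nonzeros then makes the loss as small as desired.

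**Theorem 2 (Sparsity needed for a fixed loss).** *For every $\delta>0$,*
$$\log^*n-C_\delta\;\le\;m^*(\delta)\;\le\;p\log^*n+C_\delta.$$
*The upper bound is attained by an HV approximation with expected dLS at most $\delta n$. Given its pattern, its posterior mean and covariance factor can be computed in $C_\delta\,n(\log^*n)^2$ operations.*

Rescaling the field and the data changes neither $\Delta_m$ nor $m^*$. From now on we multiply both by $N^\nu$, so that the finest-scale variation has order one.

### 2.2 Upper Bound via Hierarchical Vecchia

Fix integers $N=h_0\ge h_1\ge\dots\ge h_M\ge q$, with $M\ge1$. Start with the interval $\{0,\dots,N-1\}$ at level 0. For $l=1,\dots,M$, split each interval of level $l-1$ into intervals with at least $h_l$ and fewer than $2h_l$ elements. Products of $d$ such intervals are the *boxes* of level $l$.

A box of level $l$ with lower corner $a$ has the $p$ *knots*
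$$a+\lfloor h_l/q\rfloor\,k,\qquad k\in\mathbb N_0^d,\quad k_1+\dots+k_d<q.$$
A location has level $l$ if $l$ is the first level at which it is a knot. The remaining locations are *leaves*. We order the locations by level, with the leaves last, and break ties lexicographically.

For a location $i$ of level $l$, the conditioning set $\mathcal C_i$ consists of the earlier knots of the boxes of levels $1,\dots,l$ that contain $i$. In the *pointwise version*, a leaf is conditioned on the knots of all $M$ boxes that contain it. In the *block version*, it is also conditioned on the earlier leaves in its box of level $M$.

Both versions of $\prod_ip(x_i\mid\mathbf x_{\mathcal C_i})$ are HV approximations of the prior. Let $\mathbf B$ be the Cholesky factor of the posterior covariance under such a prior. By Jurek and Katzfuss (2022, Props. 1, 2 and 4), row $i$ of $\mathbf B$ is supported on $\mathcal C_i\cup\{i\}$, and $\mathbf B$ and the posterior mean cost $O(n\max_i|\mathcal C_i|^2)$ operations.

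**Proposition 1 (Loss of a shallow hierarchy).** *Let $R=\sum_{l=1}^Mh_l^{-d}\log(2h_{l-1})$.*

*(a) The pointwise version has at most $pM+1$ nonzeros in each row, and $\mathbb E[\mathrm{dLS}]/n\le\nu\log h_M+C+CR$.*

*(b) The block version has at most $pM+(2h_M)^d$ nonzeros in each row, and $\mathbb E[\mathrm{dLS}]/n\le\varepsilon(h_M)+CR$. Here $\varepsilon(h)$ does not depend on $N$ and tends to zero as $h\to\infty$.*

The term $R$ explains the iterated logarithm. A knot of level $l$ is predicted from a distance of about $h_{l-1}$, so its conditional variance is far too large. The log score charges only the logarithm of this excess, and only a fraction of order $h_l^{-d}$ of the locations pay the charge. The boxes of one level can therefore be logarithmic in the size of those of the previous level.

### 2.3 Lower Bound via Column Deletion

An arbitrary factor has no levels, and its columns need not be spatially localized. We use an induction that removes one nonzero from almost every row at each step. It requires a statement about subsets of rows and subspaces.

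For $\mathcal I\subset\Lambda$, regard $\mathbb R^{\mathcal I}$ as a subspace of $\mathbb R^\Lambda$. For a subspace $U$ and a positive semidefinite matrix $\mathbf K$, let $\mathbf K_U$ be the matrix of the quadratic form of $\mathbf K$ in an orthonormal basis of $U$. Set
$$\mathcal T(U,\mathbf K)=\operatorname{tr}(\mathbf K_U^{-1}\mathbf P_U),$$
with the value $\infty$ if $\mathbf K_U$ is singular.

**Proposition 2 (Lower bound for bounded row sparsity).** *Let $\mathcal I\subset\Lambda$ be nonempty and $1\le A\le n^\gamma$. Let $U\subset\mathbb R^{\mathcal I}$ have codimension at most $|\mathcal I|/A$. If $\mathbf B$ is any matrix with rows indexed by $\mathcal I$ and at most $k\ge1$ nonzeros in each row, then*
$$\log\det(\mathbf I+\mathbf B\mathbf B^\top)+\mathcal T(U,\mathbf B\mathbf B^\top)\;\ge\;|\mathcal I|\big(\beta\log^{(k)}A-C_0\big),\tag{1}$$
*where $C_0$ does not depend on $k$.*

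The two terms constrain $\mathbf B$ in opposite ways. If the determinant is small, then deleting roughly $|\mathcal I|/\log A$ columns removes all large entries. If the trace is small, then almost every row has a nonzero in a deleted column. What remains is an instance of the same problem, with $k-1$ in place of $k$ and roughly $\log A$ in place of $A$.

### 2.4 Stricter Accuracy Criteria

Nag and Katzfuss (2026) also work with the reverse KL divergence, in which the two distributions are exchanged. The required sparsity depends strongly on the criterion.

**Theorem 3 (When more scales are needed).** *Let $\mathbf B$ be a covariance factor.*

*(a) If $\operatorname{loss}(\mathbf B)\le\delta$ with $1/n\le\delta\le1$, then $\operatorname{nnz}(\mathbf B)\ge c\,n\log(1/\delta)$.*

*(b) If $\kappa^{-1}\mathbf P\preceq\mathbf B\mathbf B^\top\preceq\kappa\mathbf P$, then $\operatorname{nnz}(\mathbf B)\ge c_\kappa\,n\log n$.*

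*(c) If the forward and reverse KL divergences sum to at most $\delta n$, then $\operatorname{nnz}(\mathbf B)\ge c_\delta\,n\log^{(2)}n$.*

*(d) For $\mathbf P=\boldsymbol\Sigma$, the orders in (b) and (c) are attained with some $\kappa$ and $\delta$ that do not depend on $n$.*

By (a), a bounded total dLS, or even one of size $n^{0.99}$, requires at least order $\log n$ nonzeros per row. At this accuracy, no choice of ordering or pattern removes the factor $\log n$. The construction attaining (b) is the classical multilevel one, which is therefore optimally sparse up to a constant.

The reverse divergence alone is $O(n)$ already for $\mathbf B=\mathbf I$, by (S1) and Lemma S1. For the prior, we thus obtain four distinct orders.

| Requirement | Optimal order of nonzeros per row |
|---|---|
| Reverse KL divergence $O(n)$ | $1$ |
| Forward KL divergence $O(n)$ | $\log^*n$ |
| Both divergences $O(n)$ | $\log\log n$ |
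| Spectral equivalence | $\log n$ |

## 3 Applications

### 3.1 Exponential Covariance on the Line

For $d=1$ and $\nu=1/2$, the field is Markov, and its posterior precision has an exact bidiagonal factor. The cost of passing to a covariance factor can then be determined over a wide range of accuracies.

**Corollary 1 (Markov case).** *If $d=1$ and $\nu=1/2$, then uniformly for $1/n\le\delta\le1/2$,*
$$m^*(\delta)\asymp\log^*n+\log(1/\delta).$$

### 3.2 Filtering Distributions

Let $\mathbf x_t=\mathbf H_t\mathbf x_{t-1}+\mathbf w_t$, with a Gaussian initial state, independent $\mathbf w_t\sim\mathcal N(\mathbf 0,\mathbf Q_t)$, and data as in Section 2.1 at each time.

**Corollary 2 (Filtering).** *Suppose that the initial covariance and all $\mathbf Q_t$ lie between two fixed positive multiples of $\boldsymbol\Sigma$, and that $\mathbf H_t\boldsymbol\Sigma\mathbf H_t^\top\preceq\lambda\boldsymbol\Sigma$ for a fixed $\lambda<1$. Then Theorem 1, the lower bound of Theorem 2, and Theorem 3(a)–(c) hold for every exact filtering covariance. The constants depend on these multiples and on $\lambda$, but not on $t$.*

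The lower bounds therefore apply to any filter that reports a sparse covariance factor, however it is computed. The upper bound concerns the representation of the exact filtering distribution. It does not control the errors accumulated by an approximate recursion.

## 4 Conclusions

For Matérn fields with $\nu<1$, we have determined the optimal log score of a sparse covariance factor up to a constant per location. For every smoothness, a fixed loss per location requires order $\log^*n$ nonzeros per row, and an HV approximation attains this order.

Our constructions make the coarsest boxes independent, although these boxes are tiny relative to the domain. A small loss per location thus says little about long-range dependence or partition artifacts. The results are asymptotic, and they do not conflict with the advantage of nearest-neighbor patterns over binary HV observed by Nag and Katzfuss (2026).

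Two quantitative questions remain open. For $\nu\ge1$, we only know that the coefficient of $\log^*n$ lies between $1$ and $p$. Outside the setting of Corollary 1, we have not determined the dependence of $m^*(\delta)$ on small $\delta$.

---

# Supplementary Material

## S1 Preliminaries

For $\mathbf u\in\mathbb R^\Lambda$, let $\hat u(\omega)=\sum_ju_je^{\mathrm ij\cdot\omega}$. Integrals without a stated domain use the uniform probability measure on $[-\pi,\pi]^d$. Under this measure, $v(\omega)=(\|\omega\|_\infty/\pi)^d$ is uniform on $[0,1]$.

After the rescaling of Section 2.1, we have $\mathbf u^\top\boldsymbol\Sigma\mathbf u=\int|\hat u|^2f_N$, where, for constants $a_1,a_2>0$,
$$f_N(\omega)=a_1\sum_{k\in\mathbb Z^d}\big(a_2N^{-2}+\|\omega+2\pi k\|^2\big)^{-d\alpha/2}\asymp\min\{1/v(\omega),n\}^\alpha.$$
Also $\mathbf D^{-1}\preceq\tau^{-2}n^{-\beta}\mathbf I$. Therefore
$$\mathbf u^\top\mathbf P\mathbf u\ge\mathbf u^\top(\boldsymbol\Sigma^{-1}+\tau^{-2}n^{-\beta}\mathbf I)^{-1}\mathbf u=\min_{\mathbf w\in\mathbb R^\Lambda}\int\big(f_N|\hat u-\hat w|^2+\tau^2n^\beta|\hat w|^2\big).$$
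The integrand is at least $\frac12|\hat u|^2\min\{f_N,\tau^2n^\beta\}$. Since $\mathbf P\preceq\boldsymbol\Sigma$ and $\beta=\gamma\alpha$, we obtain
$$c\int|\hat u|^2\min\{1/v,n^\gamma\}^\alpha\;\le\;\mathbf u^\top\mathbf P\mathbf u\;\le\;C\int|\hat u|^2\min\{1/v,n\}^\alpha.\tag{S1}$$
In particular, $c\mathbf I\preceq\mathbf P\preceq C\boldsymbol\Sigma$. Our lower bounds use no property of $\mathbf P$ other than (S1).

When finite, $\mathcal T(U,\mathbf K)$ equals $\sum_k\mathbf u_k^\top\mathbf P\mathbf u_k$ for any $\mathbf K$-orthonormal basis of $U$. Hence it is nondecreasing in $U$.

**Lemma S1.** *If $\mathbf w$ is supported on a set of diameter at most $h$ and is orthogonal to all polynomials of total degree less than $q$, then $\mathbf w^\top\boldsymbol\Sigma\mathbf w\le C\|\mathbf w\|_1^2h^{2\nu}$. Moreover, $\log\det\mathbf P\le Cn$.*

*Proof.* Taylor's theorem gives $|\hat w(\omega)|\le C\|\mathbf w\|_1\min\{1,h\|\omega\|\}^q$. Integrating its square against $f_N\le C\|\omega\|^{-2\nu-d}$ proves the first claim, because $0<\nu<q$.

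For the second, write $\det\boldsymbol\Sigma$ as the product of the conditional variances in lexicographic order. If the first coordinate of $i$ is at least $q$, the first claim applied to a $q$th difference bounds the $i$th factor by $C$. There are at most $qn/N$ other factors, each at most $CN^{2\nu}$. Thus $\log\det\boldsymbol\Sigma\le Cn$, and $\mathbf P\preceq C\boldsymbol\Sigma$ finishes the proof. ∎

**Lemma S2.** *Let $\mathcal I$, $A$ and $U$ be as in Proposition 2.*

*(a) We have $\operatorname{tr}(\mathbf P_U^{1/\alpha})\ge c|\mathcal I|\log A$. If $A\ge2$, then also $\operatorname{tr}\mathbf P_U\ge c|\mathcal I|A^\beta$.*

*(b) Let $\theta,t\ge1$ and $\mathcal J\subset\mathcal I$. If $\mathcal T(U,\mathbf K)\le\theta|\mathcal I|$ and $\mathbf K_{\mathcal J,\mathcal J}\preceq t\mathbf I$, then*
$$|\mathcal J|/|\mathcal I|\le C_1(\theta t/A^\beta)^{1/\alpha}.$$

*Proof.* Part (a) adapts the argument of Li and Yau (1983). Let $\mathbf u_k\in U$ be an orthonormal eigenbasis of $\mathbf P_U$, and let $g=\sum_k|\hat u_k|^2$. Bessel's inequality gives $g\le|\mathcal I|$. Parseval's identity gives $\int(|\mathcal I|-g)\le|\mathcal I|/A$. So for every bounded $\phi\ge0$,
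$$\int g\phi\ge|\mathcal I|\Big(\int\phi-A^{-1}\sup\phi\Big).$$

First take $\phi=\min\{1/v,A\}$, whose integral is $1+\log A$. By (S1) and Jensen's inequality, $(\mathbf u_k^\top\mathbf P\mathbf u_k)^{1/\alpha}\ge c\int|\hat u_k|^2\phi$. Summing over $k$ gives the first bound. Next take the indicator $\phi$ of $\{v\le2/A\}$. By (S1), $\operatorname{tr}\mathbf P_U\ge cA^\alpha\int g\phi\ge c|\mathcal I|A^{\alpha-1}$.

For (b), let $\eta=|\mathcal J|/|\mathcal I|$. If $\eta A<2$, then $\eta<2A^{-\beta/\alpha}$, as required. Otherwise, $U\cap\mathbb R^{\mathcal J}$ has codimension at most $|\mathcal J|/(\eta A)$ in $\mathbb R^{\mathcal J}$. Part (a) then gives
$$\theta|\mathcal I|\ge\mathcal T(U\cap\mathbb R^{\mathcal J},\mathbf K)\ge c\,t^{-1}|\mathcal J|(\eta A)^\beta,$$
and so $\eta^\alpha\le C\theta t/A^\beta$. ∎

## S2 Proofs for Sections 2.1–2.3

### Proof of Proposition 1

Let $\sigma_i^2=\operatorname{Var}(x_i\mid\mathbf x_{\mathcal C_i})$. The KL divergence from the prior to its HV approximation is $\frac12(\sum_i\log\sigma_i^2-\log\det\boldsymbol\Sigma)$. The two models have the same likelihood. By the chain rule, this divergence therefore bounds the expected divergence between the posteriors, which is $\mathbb E[\mathrm{dLS}]$. Nag and Katzfuss (2026, Remark 1) use the same argument for the reverse divergence.

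Let $\chi_N=\int\log f_N$. As $N\to\infty$, $f_N$ increases to a limit $f_\infty$, and $\chi_N$ increases to a finite limit $\chi_\infty$. For an orthonormal eigenbasis $\mathbf u_k$ of $\boldsymbol\Sigma$, we have $\sum_k|\hat u_k|^2=n$. Jensen's inequality for each eigenvalue gives $\log\det\boldsymbol\Sigma\ge n\chi_N$. Hence
$$\mathbb E[\mathrm{dLS}]\le\tfrac12\sum_i(\log\sigma_i^2-\chi_N).\tag{S2}$$

The knots of a box of level $l$ are unisolvent for polynomials of total degree less than $q$. After translation and division by the knot spacing, the knots form a fixed set and the box lies in $[0,4q]^d$. The interpolation weights are therefore bounded. By Lemma S1, every variable in the box has conditional variance at most $Ch_l^{2\nu}$ given these knots.

There are at most $pn/h_l^d$ locations of level $l$, and each has $\sigma_i^2\le Ch_{l-1}^{2\nu}$. For $l=1$, this bound is the marginal variance. All knots together thus contribute at most $CnR$ to (S2). Every leaf has $\sigma_i^2\le Ch_M^{2\nu}$, which proves (a).

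For (b), we use the multivariate Szegő theorem (Helson and Lowdenslager, 1958; Rudin, 1962, Sec. 8.3). It states that if $\phi\ge0$ and $\log\phi$ are integrable, then
$$\inf_\psi\int|1+\psi|^2\phi=\exp\int\log\phi,$$
where $\psi$ ranges over trigonometric polynomials with lexicographically negative frequencies. For even $\phi$, real coefficients suffice.

Apply this to $\phi=|1-e^{-\mathrm i\omega_1}|^{2q}f_\infty$. This function is integrable because $q>\nu$, and $\int\log\phi=\chi_\infty$. Given $\eta>0$, a suitable filter $(1-e^{-\mathrm i\omega_1})^q(1+\psi)$ defines a predictor of $x_i$ from lexicographically earlier locations within some distance $r_\eta\ge1$. Its error variance is at most $e^{\chi_\infty+\eta}$ for every $N$, since $f_N\le f_\infty$.

In the block version, a leaf is conditioned on all lexicographically earlier locations in its box. The predictor is therefore available except near the boundary of the box, that is, except for a fraction $Cr_\eta/h_M$ of the locations. Since $\chi_N\ge\chi_{h_M}$, the leaves contribute at most $n\varepsilon(h_M)$ to (S2), where
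$$\varepsilon(h)=\inf_{\eta>0}\big\{\eta+\chi_\infty-\chi_h+Cr_\eta h^{-1}\log(2h)\big\}.$$
This tends to zero as $h\to\infty$. ∎

### Proof of Proposition 2

Write $\mathbf K=\mathbf B\mathbf B^\top$, and let $\Phi\ge0$ be the left side of (1) divided by $|\mathcal I|$. We may assume that $\Phi$ is finite. Let $e_k\ge0$ be the smallest number such that $\Phi\ge\beta\log^{(k)}A-e_k$ in all instances with at most $k$ nonzeros per row. We show that $\sup_ke_k\le C$.

**One nonzero per row.** The nonzero columns have disjoint supports. Because $\mathbf K_U$ is nonsingular, there are at least $(1-1/A)|\mathcal I|$ of them. Choose one row from the support of each, and call the resulting set $\mathcal I'$. Then $\mathbf K_{\mathcal I',\mathcal I'}$ is diagonal.

Let $\theta=\max\{1,\mathcal T(U,\mathbf K)/|\mathcal I|\}$ and $T=A^\beta/\theta$. For $t\ge1$, Lemma S2(b) shows that at most $C_1(t/T)^{1/\alpha}|\mathcal I|$ rows $i\in\mathcal I'$ have $K_{ii}\le t$. If $T\ge1$, then
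$$\begin{aligned}\frac{\log\det(\mathbf I+\mathbf K)}{|\mathcal I|}&\ge\frac1{|\mathcal I|}\sum_{i\in\mathcal I'}\log(1+K_{ii})\\&\ge\int_1^T\Big(1-\frac1A-C_1(t/T)^{1/\alpha}\Big)\frac{dt}t\;\ge\;\log T-\beta-\alpha C_1.\end{aligned}$$
The resulting bound is trivial if $T<1$. Adding $\mathcal T(U,\mathbf K)/|\mathcal I|\ge\log\theta$ gives $e_1\le2\beta+\alpha C_1$.

**Setup for $k\ge2$.** Write $L_l=\log^{(l)}A$, and fix a large constant $L_*\ge\max\{3,1/\beta\}$ that does not depend on $k$. If $L_k<L_*$, then $\Phi\ge\beta L_k-\beta L_*$. We may therefore assume that
$$L_k\ge L_*,\qquad\Phi\le\beta L_k.$$
Then $L_l=e^{L_{l+1}}\ge2L_{l+1}$ for $l<k$. In particular, $k\le L_2$ and $2^k\le L_1$.

**Deleting columns.** Let $t=A^{\beta/4}$. Initially, let $W$ be the set of columns with more than $t$ nonzeros. As long as some row $i$ has $\sum_{j\notin W}B_{ij}^2>t$, select such a row and add its whole support to $W$. Let $\mathcal Z$ be the set of selected rows, and define $z$ by $|\mathcal Z|=z|\mathcal I|/L_1$. At the end,
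$$|W|\le k|\mathcal I|\,(1/t+z/L_1).\tag{S3}$$
Let $\mathbf B'$ be $\mathbf B$ without the columns in $W$, and let $\mathbf K'=\mathbf B'\mathbf B'^\top$. The Cauchy–Schwarz inequality in each column gives
$$\mathbf u^\top\mathbf K'\mathbf u\le t\sum_{j\notin W}\sum_iB_{ij}^2u_i^2\le t^2\|\mathbf u\|^2.\tag{S4}$$

Let $\mathcal J$ be the set of rows with no nonzero in a column of $W$. Then $\mathbf K_{\mathcal J,\mathcal J}=\mathbf K'_{\mathcal J,\mathcal J}\preceq t^2\mathbf I$. For large $L_*$, Lemma S2(b) gives
$$\eta:=|\mathcal J|/|\mathcal I|\le C_1\big(\beta L_ke^{-\beta L_1/2}\big)^{1/\alpha}\le L_1^{-2}.\tag{S5}$$
On $\mathcal I'=\mathcal I\setminus\mathcal J$, which contains $\mathcal Z$, the matrix $\mathbf B'$ has at most $k-1$ nonzeros per row.

**The determinant.** We claim that
$$\log\det(\mathbf I+\mathbf K)\ge|\mathcal Z|\log t+\log\det(\mathbf I+\mathbf K'_{\mathcal I',\mathcal I'}).\tag{S6}$$
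Let $\boldsymbol\xi=\mathbf B\boldsymbol\zeta+\boldsymbol\epsilon$, with independent standard normal vectors $\boldsymbol\zeta$ and $\boldsymbol\epsilon$. Factor $\det\operatorname{Cov}(\boldsymbol\xi)$ into conditional variances. Take first $\mathcal Z$ in the order of selection, then $\mathcal I'\setminus\mathcal Z$, then $\mathcal J$.

When a row was selected, the earlier selected variables depended only on their own $\epsilon_i$ and on the $\zeta_j$ with $j$ in the current $W$. Its conditional variance thus exceeds $t$.

For the second group, conditioning on all of $(\boldsymbol\zeta_W,\boldsymbol\epsilon_{\mathcal Z})$, which determines $\boldsymbol\xi_{\mathcal Z}$, can only reduce the covariance. It leaves the submatrix of $\mathbf I+\mathbf K'$ on $\mathcal I'\setminus\mathcal Z$. This has the same determinant as the submatrix on $\mathcal I'$, since the rows of $\mathbf B'$ in $\mathcal Z$ vanish. The conditional variances in the last group are at least one, which proves (S6).

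Since $|\mathcal Z|\log t=\beta z|\mathcal I|/4$, the assumption $\Phi\le\beta L_k$ now gives $z\le4L_k\le4L_2$.

**The trace.** Let $U'$ consist of the vectors in $U\cap\mathbb R^{\mathcal I'}$ that are orthogonal to all columns in $W$. The forms $\mathbf K$ and $\mathbf K'$ agree on $U'$, so $\mathcal T(U,\mathbf K)\ge\mathcal T(U',\mathbf K')$. By (S3) and $|\mathcal I|\le2|\mathcal I'|$, the codimension of $U'$ in $\mathbb R^{\mathcal I'}$ is at most
$$2|\mathcal I'|\Big(\frac1A+\frac kt+\frac{kz}{L_1}\Big)\le\frac{|\mathcal I'|}{A'},\qquad A':=\frac{L_1}{1+2kz}.$$
Here we used $2/A+2k/t\le1/L_1$, which holds for large $L_*$. Likewise, $1+2kz\le1+8L_2^2\le L_1^{1/2}$. Thus $L_1^{1/2}\le A'\le L_1\le n^\gamma$.

**The recursion.** Apply the definition of $e_{k-1}$ to $\mathcal I'$, $U'$, $A'$ and the rows of $\mathbf B'$ in $\mathcal I'$. Using (S6), $\log^{(k-1)}A'\le L_k$, and $\eta L_k\le1/L_1\le2^{-k}$ from (S5), we get
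$$\begin{aligned}\Phi&\ge\beta z/4+(1-\eta)\big(\beta\log^{(k-1)}A'-e_{k-1}\big)\\&\ge\beta\big(z/4+\log^{(k-1)}A'\big)-e_{k-1}-\beta2^{-k}.\end{aligned}$$
We claim that $z/4+\log^{(k-1)}A'\ge L_k-2^{3-k}$. For $k=2$, this is the elementary inequality $z/4-\log(1+4z)\ge-2$. For $k\ge3$, the bound $A'\ge L_1^{1/2}$ gives $\log^{(2)}A'\ge L_3-1$. Each further logarithm at least halves the deficit, because $\log$ is $\frac12$-Lipschitz on $[2,\infty)$.

We conclude that $e_k\le\max\{\beta L_*,\,e_{k-1}+9\beta2^{-k}\}$. Hence $e_k\le\max\{\beta L_*,e_1\}+5\beta$ for all $k$. ∎

### Proof of Theorem 1

For (a), let $\operatorname{nnz}(\mathbf B)\le mn$ and $\mathbf K=\mathbf B\mathbf B^\top$. Among scalar multiples of $\mathbf B$, the loss is smallest when $\operatorname{tr}(\mathbf K^{-1}\mathbf P)=n$, so we assume this. Then
$$2n\operatorname{loss}(\mathbf B)=\log\det\mathbf K-\log\det\mathbf P.$$
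Since $\mathbf P\succeq c\mathbf I$, we have $\log\det(\mathbf I+\mathbf K^{-1})\le\operatorname{tr}\mathbf K^{-1}\le Cn$. Together with Lemma S1, this gives
$$\Theta:=\tfrac1n\big[\log\det(\mathbf I+\mathbf K)+\operatorname{tr}(\mathbf K^{-1}\mathbf P)\big]\le2\operatorname{loss}(\mathbf B)+C.$$

Let $\mathcal I_k$ be the set of rows with at most $k$ nonzeros, and let $L_k=\log^{(k)}(n^\gamma)$. Restricting to a subset of rows can only decrease the two terms in brackets. Proposition 2 with $U=\mathbb R^{\mathcal I_k}$ therefore gives
$$|\mathcal I_k|(\beta L_k-C_0)\le n\Theta.\tag{S7}$$

We show that $\Theta\ge\beta L_m-C$. This is trivial unless $L_m\ge\max\{2,2C_0/\beta\}$ and $\Theta\le\beta L_m$. In that case, (S7) gives $|\mathcal I_k|\le2nL_m/L_k$ for $k<m$. Let $m_i\ge1$ be the number of nonzeros in row $i$. Since $\sum_i(m_i-m)\le0$ and $L_k\ge2L_{k+1}$ for $k<m$,
$$n-|\mathcal I_m|\le\sum_i(m-m_i)_+=\sum_{k=1}^{m-1}|\mathcal I_k|\le4nL_me^{-L_m}.$$
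Now (S7) with $k=m$ gives
$$\Theta\ge(1-4L_me^{-L_m})(\beta L_m-C_0)\ge\beta L_m-C.$$
Finally, $L_m\ge\log^{(m)}n-\log(1/\gamma)$ for $m\ge2$, and $\beta/2=\nu/d$. This proves (a).

For (b), a diagonal factor has bounded loss when $N$ is bounded, so let $N$ be large. Now write $L_l=\log^{(l)}n$, and let $M$ be the largest index in $\{1,\dots,m-1\}$ with $L_M\ge2q^d$. Take
$$h_l=\lceil L_l^2\rceil\quad(1\le l<M),\qquad h_M=\lceil L_M^{1/d}\rceil.$$
Then $\log(2h_{l-1})\le CL_l$, so $R\le C\sum_{l<M}1/L_l+C\le C$. Proposition 1(a) gives a factor with at most $p(m-1)+1$ nonzeros per row and loss at most $(\nu/d)L_{M+1}+C$. Either $M+1=m$ or $L_{M+1}<2q^d$, and (b) follows in both cases. ∎

### Proof of Theorem 2

Apply Theorem 1(a) with $m=\max\{2,\lceil m^*(\delta)\rceil\}$. It gives $\log^{(m)}n\le C_\delta$, and hence $\log^*n\le m+C_\delta$.

For the upper bound, fix an integer $h\ge q$ and write $L_l=\log^{(l)}n$. Let $N\ge\max\{h,N_0\}$, where the constant $N_0$ ensures $\lceil L_1^2\rceil\le N$. Let $M\le\log^*n$ be the first index $l\ge1$ with $L_l^2\le h$. Take $h_l=\lceil L_l^2\rceil$ for $1\le l<M$ and $h_M=h$. Then
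$$R\le C\sum_{l<M}1/L_l+CL_M/h\le Ch^{-1/2}.\tag{S8}$$
By Proposition 1(b), a large enough $h$, depending on $\delta$ but not on $N$, gives $\mathbb E[\mathrm{dLS}]\le\delta n$. Each row has at most $p\log^*n+(2h)^d$ nonzeros. For smaller $N$, use the exact Cholesky factor. The operation count follows from Section 2.2. ∎

## S3 Proofs for Sections 2.4 and 3

In proving Theorem 3(a)–(c), we may assume that $N$ is a power of two. Indeed, restriction to the largest subgrid with such a side length retains a fraction at least $2^{-d}$ of the locations. It preserves (S1) up to constants, preserves spectral equivalence, and increases neither KL divergence.

**Lemma S3.** *There are constants $c_2\le1$ and $C_2$ with the following property. For each power of two $h\le N$, there is an orthogonal projection $\boldsymbol\Psi_h$, block diagonal over the dyadic cubes of side $h$, such that*

*(a) $\mathbf u^\top\mathbf P\mathbf u\le C_2h^{d\alpha}\|\mathbf u\|^2$ for all $\mathbf u$ in the range of $\boldsymbol\Psi_h$;*

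*(b) $\|\boldsymbol\Psi_h\mathbf b\|^2\ge\frac12\|\mathbf b\|^2$ whenever $\mathbf b$ has at most $c_2h^d$ nonzeros.*

*Consequently, if $\mathbf b$ has at most $a$ nonzeros, with $1\le a\le c_2n$, then*
$$\|\mathbf b\|^2\le Ca^\alpha\,\mathbf b^\top\mathbf P^{-1}\mathbf b.\tag{S9}$$

*Proof.* Let $r=\lceil d\alpha/2\rceil$. Let $\boldsymbol\Pi_k$ be the orthogonal projection onto vectors that are polynomial of degree less than $r$ on each dyadic segment of length $h$ in direction $k$. These projections commute. Set $\boldsymbol\Psi_h=\mathbf I-\boldsymbol\Pi_1\cdots\boldsymbol\Pi_d$.

A vector $\mathbf u$ in the range of $\boldsymbol\Psi_h$ is the sum of the $d$ vectors $\mathbf u_k=(\mathbf I-\boldsymbol\Pi_k)\boldsymbol\Pi_1\cdots\boldsymbol\Pi_{k-1}\mathbf u$. Each $\mathbf u_k$ has $r$ vanishing moments on every such segment in direction $k$. Taking $r$ cumulative sums within the segments shows that $\mathbf u_k$ is the $r$th difference, on $\mathbb Z^d$, of a vector with norm at most $h^r\|\mathbf u\|$. Hence
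$$\int|\hat u|^2\|\omega\|^{-2r}\le Ch^{2r}\|\mathbf u\|^2.$$
Part (a) follows from (S1) and $\|\omega\|^{-d\alpha}\le h^{d\alpha}\big(1+(h\|\omega\|)^{-2r}\big)$.

A univariate polynomial $\phi$ of degree less than $r$ satisfies $\max_i\phi(i)^2\le Ch^{-1}\sum_i\phi(i)^2$, where $i$ ranges over $0,\dots,h-1$. This is trivial for bounded $h$. For large $h$, it follows from convergence of Riemann sums and equivalence of norms on polynomials. The diagonal entries of $\mathbf I-\boldsymbol\Psi_h$ are therefore at most $Ch^{-d}$. For small $c_2$, its principal submatrix on the support of $\mathbf b$ has trace at most $1/2$. This proves (b).

Finally, take the smallest $h$ with $a\le c_2h^d$, and let $\mathbf u=\boldsymbol\Psi_h\mathbf b$. Then
$$\|\mathbf u\|^4=(\mathbf u^\top\mathbf b)^2\le(\mathbf u^\top\mathbf P\mathbf u)(\mathbf b^\top\mathbf P^{-1}\mathbf b),$$
and (a) and (b) give (S9). ∎

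### Proof of Theorem 3(a) and (b)

We prove the following claim. Let $1/n\le\epsilon\le1$, and suppose that
$$\kappa^{-1}\mathbf u^\top\mathbf P\mathbf u\le\|\mathbf B^\top\mathbf u\|^2\le\kappa\,\mathbf u^\top\mathbf P\mathbf u\tag{S10}$$
on a subspace $U$ of codimension at most $\epsilon n$. Then $m:=\operatorname{nnz}(\mathbf B)/n\ge c_\kappa\log(1/\epsilon)$.

Part (b) is the case $\epsilon=1/n$. For (a), the eigenvalues $\lambda_k$ of $(\mathbf B\mathbf B^\top)^{-1}\mathbf P$ satisfy $\sum_k(\lambda_k-1-\log\lambda_k)\le2\delta n$. At most $11\delta n$ of them lie outside $[1/2,2]$, so (S10) holds with $\kappa=2$ and $\epsilon=11\delta$. Since $m\ge1$, only sufficiently small $\delta$ and $\epsilon$ need to be considered.

**Removing dense rows.** Let $H$ be the largest power of two with $a:=H^d\le\epsilon^{-1/6}$. We may assume $m\le a^{1/2}$, as otherwise the claim holds. Discard every dyadic cube of side $H$ that contains a row with more than $a^2$ nonzeros. This discards at most $mn/a\le n/2$ locations. Let $\mathcal I$ be the remaining set. Let $\mathbf b_j$ be column $j$ restricted to $\mathcal I$, and let $s_j$ be its number of nonzeros.

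**Exceptional columns.** Call column $j$ *long* if $s_j>c_2a$. There are at most $Cna^{-1/2}$ long columns. For every other nonzero column, let $h(j)\le H$ be the smallest power of two with $s_j\le c_2h(j)^d$. Then $h(j)^d\le Cs_j$. Call such a column *excessive* if
$$\|\mathbf b_j\|^2>2\kappa C_2h(j)^{d\alpha}.$$

Fix $h$. Choose a maximal family $\mathcal F$ of excessive columns with $h(j)=h$, no two of which meet the same cube of side $H$. For $j\in\mathcal F$, the vector $\boldsymbol\psi_j=\boldsymbol\Psi_h\mathbf b_j$ is supported on the cubes met by $\mathbf b_j$. For any nonzero $\mathbf u=\sum_{j\in\mathcal F}w_j\boldsymbol\psi_j$, Lemma S3 gives
$$\|\mathbf B^\top\mathbf u\|^2\ge\sum_{j\in\mathcal F}w_j^2\|\boldsymbol\psi_j\|^4>\kappa C_2h^{d\alpha}\|\mathbf u\|^2\ge\kappa\,\mathbf u^\top\mathbf P\mathbf u.$$
The span of these vectors thus meets $U$ only in zero, so $|\mathcal F|\le\epsilon n$.

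The columns in $\mathcal F$ meet at most $\epsilon na$ cubes of side $H$. The rows in these cubes contain at most $\epsilon na^4$ nonzeros. By maximality, each excessive column with $h(j)=h$ contains one of them. There are at most $a$ values of $h$, so at most $\epsilon na^5\le n/a$ columns are excessive.

**Counting nonzeros.** Let $U'$ consist of the vectors in $U\cap\mathbb R^{\mathcal I}$ orthogonal to all long or excessive columns. Its codimension in $\mathbb R^{\mathcal I}$ is at most $C|\mathcal I|a^{-1/2}$. Lemma S2(a) applies with $A=\min\{ca^{1/2},n^\gamma\}$, and $\log A\ge c\log(1/\epsilon)$.

Since $\alpha>1$, the map $\mathbf X\mapsto\operatorname{tr}\mathbf X^{1/\alpha}$ is subadditive on positive semidefinite matrices (McCarthy, 1967). It is also monotone. Let $\boldsymbol\Pi$ be the orthogonal projection onto $U'$. Then (S10) gives
$$cn\log(1/\epsilon)\le\operatorname{tr}(\mathbf P_{U'}^{1/\alpha})\le\kappa^{1/\alpha}\sum_j\|\boldsymbol\Pi\mathbf b_j\|^{2/\alpha}\le C\kappa^{2/\alpha}\sum_js_j.$$
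The last step holds because $\boldsymbol\Pi$ annihilates the long and excessive columns. As $\sum_js_j\le mn$, the claim follows. ∎

### Proof of Theorem 3(c)

Let $\mathbf K=\mathbf B\mathbf B^\top$ and $\theta=2+2\delta$. The assumption says that
$$\operatorname{tr}(\mathbf K^{-1}\mathbf P)+\operatorname{tr}(\mathbf P^{-1}\mathbf K)\le\theta n.$$
We may assume that $n$ is large, depending on $\delta$, and that $\operatorname{nnz}(\mathbf B)\le n\log n$. Let column $\mathbf b_j$ have $s_j$ nonzeros. Set $r=2+(\alpha+1)/\beta$, and fix $a\ge\log n$ with $a^r\le n^\gamma$. We show that the columns with $a<s_j\le a^r$ contain at least $n/2$ nonzeros.

Let $U$ be the orthogonal complement of the columns with $s_j>a^r$. Its codimension is at most $n/A$, where $A=a^{r-1}$. For $\mathbf K'=\sum_{s_j\le a^r}\mathbf b_j\mathbf b_j^\top$, we have $\mathcal T(U,\mathbf K')=\mathcal T(U,\mathbf K)\le\theta n$.

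By (S9), $\sum_{s_j\le a}\|\mathbf b_j\|^2\le C\theta a^\alpha n$. At least $3n/4$ rows therefore satisfy $\sum_{s_j\le a}B_{ij}^2\le4C\theta a^\alpha$. Let $\mathcal J$ be the set of those rows among them that meet no column with $a<s_j\le a^r$. As in (S4), $\mathbf K'_{\mathcal J,\mathcal J}\preceq4C\theta a^{\alpha+1}\mathbf I$. Since $A^\beta=a^{\beta+\alpha+1}$, Lemma S2(b) gives
$$|\mathcal J|/n\le C(\theta^2a^{-\beta})^{1/\alpha}\le1/4.$$
So at least $n/2$ rows meet a column with $a<s_j\le a^r$. There are at least $c\log\log n$ disjoint ranges $(a,a^r]$ between $\log n$ and $n^\gamma$. Summing over them proves (c). ∎

### Proof of Theorem 3(d)

Let $s=d\alpha/2$, and choose $J$ with $N\le2^J<2N$. Let $\varphi$ be a tensor-product Daubechies scaling function with more than $s$ continuous derivatives (Daubechies, 1992). It has compact support and orthonormal integer translates, and $|\hat\varphi|\ge c$ on $[-\pi,\pi]^d$. Let $E_j$ be the orthogonal projection onto the closed span of $\varphi_{j,k}=2^{-jd/2}\varphi(2^{-j}\cdot-k)$, $k\in\mathbb Z^d$.

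For $F=\sum_{i\in\Lambda}u_i\varphi_{0,i}$, the multiresolution characterization of the Sobolev space $H^{-s}$ (Meyer, 1992, Ch. 2), rescaled by $2^J$, states that
$$\int_{\mathbb R^d}\frac{|\hat F(\xi)|^2\,d\xi}{(4^{-J}+\|\xi\|^2)^s}\asymp4^{Js}\|E_JF\|^2+\sum_{j=0}^{J-1}4^{js}\|(E_j-E_{j+1})F\|^2.$$
Summing a geometric series shows that the right side is comparable to $\sum_{j=0}^J4^{js}\|E_jF\|^2$. The left side is comparable to $\mathbf u^\top\boldsymbol\Sigma\mathbf u$. To see this, periodize $|\hat F|^2=|\hat u|^2|\hat\varphi|^2$. The identity $\sum_k|\hat\varphi(\omega+2\pi k)|^2=1$ gives the upper bound, and the term $k=0$ gives the lower bound.

Define $[\mathbf B_j]_{ik}=\langle\varphi_{0,i},\varphi_{j,k}\rangle$ and $\mathbf G_j=\mathbf B_j\mathbf B_j^\top$, so that $\mathbf u^\top\mathbf G_j\mathbf u=\|E_jF\|^2$. We have shown that
$$\boldsymbol\Sigma\asymp\sum_{j=0}^J2^{jd\alpha}\mathbf G_j,\qquad\mathbf I=\mathbf G_0\succeq\mathbf G_1\succeq\cdots.\tag{S11}$$
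For $0\le j\le J$, the matrix $\mathbf B_j$ has $O(1)$ nonzeros per row and $O(n2^{-jd})$ nonzero columns. Concatenating the matrices $2^{jd\alpha/2}\mathbf B_j$ attains the order in (b).

For (c), keep only the levels $j_0=0$ and $j_{k+1}=\lfloor(1+\frac1{2\beta})j_k\rfloor+1$ that are at most $J$. There are $O(\log^{(2)}n)$ of them. Let $\mathbf K=\sum_k2^{j_kd\alpha}\mathbf G_{j_k}$. By (S11), $\operatorname{tr}(\boldsymbol\Sigma^{-1}\mathbf K)\le Cn$. For $j\le J$ with $j_k\le j<j_{k+1}$, we have $\mathbf K\succeq2^{j_kd\alpha}\mathbf G_j$, and so
$$\operatorname{tr}\big(\mathbf K^{-1}2^{jd\alpha}\mathbf G_j\big)\le2^{(j-j_k)d\alpha}\operatorname{rank}\mathbf G_j\le Cn\,2^{d(\beta j-\alpha j_k)}.$$
The sum over these $j$ is at most $Cn2^{-dj_k/2}$. Summing over $k$ gives $\operatorname{tr}(\mathbf K^{-1}\boldsymbol\Sigma)\le Cn$, so both divergences are $O(n)$. ∎

### Proof of Corollary 1

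The lower bound follows from $m^*\ge1$, Theorem 2 with loss $1/2$, and Theorem 3(a).

For the upper bound, use the block construction in the proof of Theorem 2. The knots are the left endpoints of the boxes, and every leaf is conditioned on its left neighbor. By the Markov property and the Szegő theorem, $\chi_N=\log\operatorname{Var}(x_i\mid x_{i-1})$. The leaves therefore contribute nothing to (S2), and (S8) bounds the loss by $Ch^{-1/2}$. Take $h=\lceil C\delta^{-2}\rceil$.

Now reorder the leaves of each box by recursive bisection. At each bisection, the two halves are independent given the midpoint and the variables already conditioned on. The same distribution is thus an HV approximation with at most $\log_2h+C$ further levels, each with one knot per region. It has at most $\log^*n+\log_2h+C$ nonzeros per row. If $N<\max\{h,N_0\}$, bisect the whole grid instead, which gives an exact factor with at most $\log_2N+1$ nonzeros per row. ∎

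### Proof of Corollary 2

Let $c\boldsymbol\Sigma$ and $C\boldsymbol\Sigma$ be the assumed bounds. An update can only decrease the covariance. By induction, every forecast covariance lies between $c\boldsymbol\Sigma$ and $C(1-\lambda)^{-1}\boldsymbol\Sigma$. Every filtering covariance $\mathbf P_t$ therefore satisfies (S1) uniformly in $t$, and all lower bounds follow.

For Theorem 1(b), apply the pointwise HV construction directly to $\mathcal N(\mathbf 0,\mathbf P_t)$. Its conditional variances are at most a constant times those under $\boldsymbol\Sigma$, and $\log\det\mathbf P_t\ge-Cn$. The bound in Proposition 1(a) therefore holds for its loss, and the proof of Theorem 1(b) applies unchanged. ∎
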